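# One Radius Suffices: A Short Convergence Proof for Federated Learning with Unbiased Client Sampling

Claude

*Autonomous unpublished manuscript*

The Clipper framework of Xu, Liang, Boudreau, and Sokun chooses client sampling probabilities by means of a convergence bound for federated learning (FL) with non-convex losses. Much of the proof of that bound is spent on a separate mean-square analysis of client drift. We show that this analysis can be omitted. One quantity, the square root of the sampling cost that already appears in the bound, controls the global gradient, the bias of the server's step, and the length of that step. The descent lemma then gives the result. The bound obtained is stronger than the original: the drift term disappears, the optimization term is halved, and the coefficient of the sampling term falls from $J$ to less than $\sqrt J+1/2$, where $J$ is the number of local steps. The same argument covers IID and non-IID data and needs no uniform bound on the gradients. We also correct a misplaced expectation in the original statement and prove that a correction is necessary.

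CCS Concepts: • **Computing methodologies** → **Machine learning**; **Distributed algorithms**.

Additional Key Words and Phrases: federated learning, client sampling, client drift, non-convex optimization

## 1 INTRODUCTION

In federated learning (FL), a server and $N$ clients train a shared model while all data remain with the clients [5]. Given local losses $f_n$ and non-negative weights $p_n$ that sum to one, the task is

$$\min_{\boldsymbol w\in\mathbb R^d} f(\boldsymbol w):=\sum_{n=1}^N p_nf_n(\boldsymbol w). \tag{1}$$

In each of $T$ rounds, the clients take $J$ steps of stochastic gradient descent (SGD) with learning rate $\eta$. To save communication, client $n$ uploads its result in round $t$ only with probability $q_n^{(t)}$.

Choosing these probabilities well requires knowing how they affect convergence. The main theorem of Xu et al. [11, Theorem 2] states that, for $\beta$-smooth losses and unbiased stochastic gradients with second moments at most $G_n^2$,

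$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w^{(t)})\|^2\le{}&\frac{2(f(\boldsymbol w^{(0)})-f^*)}{\eta TJ}+\frac{\eta^2\beta^2(J-1)(2J-1)}{6}\sum_{n=1}^Np_nG_n^2\\
&+\frac{\beta\eta J}{T}\sum_{t=0}^{T-1}\sum_{n=1}^N\frac{p_n}{q_n^{(t)}}\big(G_n^{(t)}\big)^2 .
\end{aligned}\tag{2}
$$

Here $f^*$ is the optimal value, and $G_n^{(t)}$ measures the gradients computed by client $n$ in round $t$. Theorem 1 of [11] is the counterpart for IID data.

One detail of this statement needs repair. In [11], $G_n^{(t)}$ is printed as the expected square root of the sum of squared gradient norms, whereas the derivation there produces the square root of the expected sum. With the printed definition, (2) is false for every $J$, as we show in Section 5. We therefore take (2) with the expectation inside the square root.

The second term of (2) pays for client drift, that is, the movement of the local models away from the global one. Our observation is that the third term is already large enough to pay for it. The drift enters the descent lemma only through an inner product with $\nabla f(\boldsymbol w^{(t)})$. This vector is the weighted mean of the clients' *first* stochastic gradients, so both factors of the inner product are controlled by the gradients that the third term records. This leads to the following contributions:

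- We prove a strengthening of (2) from three one-line estimates and the descent lemma. The complete argument is Appendix A. It uses no Young inequality, no uniform gradient bound, and no summation of squared drifts.
- We obtain both theorems of [11] as immediate consequences, for every learning rate. The sampling probabilities may depend on the gradients of the current round, as they do in the Clipper-Unbiased algorithm.
- We give a counterexample to the printed form of (2), and we recover that form under the moment inequality that its original proof implicitly uses. Neither result is needed for the main proof.

Section 2 reviews earlier analyses. Section 3 sets up the model and states the general bound, and Section 4 derives the results of [11] from it. Section 5 treats the printed definition of $G_n^{(t)}$, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Descent Analysis of Gradient Methods

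Applying the descent lemma and telescoping is the standard route to stationarity bounds for SGD [2, 4], and we follow it. It is also classical to regard a cycle of inner steps as one gradient step plus an error of second order in the learning rate. Bertsekas and Tsitsiklis [1] analyze incremental gradient methods in this way. However, their results are asymptotic and rely on diminishing step sizes and growth conditions. We borrow their viewpoint but use none of their theorems.

### 2.2 Convergence of FL with Client Sampling

The closest earlier work is that of Perazzone et al. [7], who allow arbitrary time-varying sampling probabilities. Their Theorem 1 needs no uniform gradient bound, but it retains a separate drift sum. Xu et al. [10, 11] adapt this analysis to general weights. The proof in [11] splits the inner product by Young's inequality, passes to the mean-square drift of each client at each local step, unrolls that drift, inserts the bounds $G_n^2$, and evaluates $\sum_j j^2$. We replace this chain by a product of two norms. Our estimate of the second moment of the server's step is the one used in [7, 11].

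Chen et al. [3] let the probabilities depend on the current local updates, and we follow them in averaging over the sampling only after those updates are fixed. Later analyses obtain linear speedup under bounded variance and gradient divergence [8], or under a general variance condition with uniform sampling [9]. Biased scheduling is treated in [12]. These works prove bounds of a different form, restrict the learning rate, and keep a separate drift term. We have not found in the literature the step on which our proof rests, which is to bound the global gradient by the sampling cost so that this cost absorbs the drift.

## 3 A GENERAL CONVERGENCE BOUND FOR UNBIASED CLIENT SAMPLING

### 3.1 FL System Model

Clients of weight zero play no role, so we assume $p_n>0$. Fix $\boldsymbol w^{(0)}$, $\eta>0$, and integers $J,T\ge1$. In round $t$, client $n$ computes

$$\boldsymbol w_{n,0}^{(t)}=\boldsymbol w^{(t)},\qquad \boldsymbol w_{n,j+1}^{(t)}=\boldsymbol w_{n,j}^{(t)}-\eta\,\boldsymbol g_{n,j}^{(t)},\qquad 0\le j<J, \tag{3}$$

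where $\boldsymbol g_{n,j}^{(t)}$ is a stochastic gradient. The server chooses probabilities $q_n^{(t)}\in(0,1]$ and draws participation indicators $a_n^{(t)}\in\{0,1\}$ with

$$\mathbb E\big[a_n^{(t)}\,\big|\,\text{earlier rounds, all gradients of round }t,\ \boldsymbol q^{(t)}\big]=q_n^{(t)}. \tag{4}$$

It then forms

$$\boldsymbol w^{(t+1)}=\boldsymbol w^{(t)}+\sum_{n=1}^N\frac{p_na_n^{(t)}}{q_n^{(t)}}\big(\boldsymbol w_{n,J}^{(t)}-\boldsymbol w^{(t)}\big). \tag{5}$$

Condition (4) includes sampling that is independent of the gradients, which is the case treated in the proofs of [11]. As in [11], the updates are not projected. One may replace $\mathbb R^d$ by any convex set that contains the iterates.

We write $\mathbb E_t$ for expectation conditional on all rounds before $t$. The accumulated gradient norm of a client, the sampling cost of a round, and the average cost are

$$\Gamma_n^{(t)}=\Big(\sum_{j=0}^{J-1}\|\boldsymbol g_{n,j}^{(t)}\|^2\Big)^{1/2},\qquad \Phi_t=\sum_{n=1}^N\frac{p_n}{q_n^{(t)}}\big(\Gamma_n^{(t)}\big)^2,\qquad \bar\Phi=\frac1T\sum_{t=0}^{T-1}\mathbb E[\Phi_t]. \tag{6}$$

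### 3.2 Convergence Analysis

We need three assumptions, which correspond to Assumptions 1, 5, and 6 of [11].

**Assumption 1 (Lower boundedness).** *We have $f(\boldsymbol w)\ge f^*>-\infty$ for every $\boldsymbol w$.*

**Assumption 2 (Smoothness).** *Every $\nabla f_n$ is $\beta$-Lipschitz.*

**Assumption 3 (Unbiased stochastic gradients).** *For all $n,j,t$, we have $\mathbb E_t[\boldsymbol g_{n,j}^{(t)}\mid \boldsymbol w_{n,j}^{(t)}]=\nabla f_n(\boldsymbol w_{n,j}^{(t)})$.*

As an average of $\beta$-Lipschitz maps, $\nabla f$ is $\beta$-Lipschitz. Integrating it along a segment gives the descent lemma [6, Lemma 1.2.3]:

$$f(\boldsymbol w+\boldsymbol u)\le f(\boldsymbol w)+\langle\nabla f(\boldsymbol w),\boldsymbol u\rangle+\frac\beta2\|\boldsymbol u\|^2. \tag{7}$$

**Theorem 1.** *Under Assumptions 1–3,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w^{(t)})\|^2\le\frac{f(\boldsymbol w^{(0)})-f^*}{\eta TJ}+c_J\,\beta\eta\,\bar\Phi,\qquad\text{where } c_J=\frac{J-1}{\sqrt J}+\frac12. \tag{8}$$

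*Proof.* The argument is given in Appendix A. □

## 4 CASE STUDIES

With the expectation inside the square root, $(G_n^{(t)})^2=\mathbb E[(\Gamma_n^{(t)})^2]$. For deterministic probabilities, the third term of (2) is then

$$\frac{\beta\eta J}{T}\sum_{t=0}^{T-1}\sum_{n=1}^N\mathbb E\bigg[\frac{p_n}{q_n^{(t)}}\big(\Gamma_n^{(t)}\big)^2\bigg]=J\beta\eta\,\bar\Phi. \tag{9}$$

This expression also makes sense for random probabilities. It is the meaning of the third term in the two corollaries below.

### 4.1 Case One: Non-IID Data

**Corollary 1 (Theorem 2 of [11]).** *Under Assumptions 1–3, the bound (2) holds, even with its second term deleted.*

*Proof.* In (8), use $f(\boldsymbol w^{(0)})-f^*\ge0$ and $c_J\le J$. □

### 4.2 Case Two: IID Data

For IID data, [11] assumes smoothness of $f$ alone and takes every stochastic gradient to be unbiased for $\nabla f$. The bound claimed is (2) with all $G_n$ equal to a common $G$.

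**Corollary 2 (Theorem 1 of [11]).** *Let Assumption 1 hold, let $\nabla f$ be $\beta$-Lipschitz, and let $\mathbb E_t[\boldsymbol g_{n,j}^{(t)}\mid\boldsymbol w_{n,j}^{(t)}]=\nabla f(\boldsymbol w_{n,j}^{(t)})$ for all $n,j,t$. Then (2) holds, even with its second term deleted.*

*Proof.* Apply Corollary 1 to the same iterates with every $f_n$ replaced by $f$. □

### 4.3 Case Three: Uniformly Bounded Gradients

The next-to-last line of each proof in [11] has a sampling term without the factor $J$. Although this refinement is not part of the stated theorems, our argument also yields it once their remaining assumption is added.

**Assumption 4 (Bounded stochastic gradients).** *For all $n,j,t$, we have $\mathbb E_t\|\boldsymbol g_{n,j}^{(t)}\|^2\le G_n^2$, where $G_n>0$.*

**Proposition 1.** *Under Assumptions 1–4,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w^{(t)})\|^2\le\frac{2(f(\boldsymbol w^{(0)})-f^*)}{\eta TJ}+\frac{\eta^2\beta^2(J-1)^2}{4}\sum_{n=1}^Np_nG_n^2+\beta\eta\,\bar\Phi. \tag{10}$$

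*Proof.* Appendix B gives the required change to the main proof. □

Since $(J-1)^2/4\le(J-1)(2J-1)/6$, no term of (10) exceeds the corresponding term of (2).

## 5 PLACEMENT OF THE EXPECTATION

The definition printed in [11] is $G_n^{(t)}=\mathbb E[\Gamma_n^{(t)}]$. With it, the last step of the proofs there replaces $\mathbb E[(\Gamma_n^{(t)})^2]$ by $J(\mathbb E[\Gamma_n^{(t)}])^2$, treating the probabilities as deterministic. Whenever this replacement is a valid upper bound, Proposition 1 gives the printed statement as well. It can fail when large gradients occur rarely, and then so can the statement.

**Proposition 2.** *For every $J\ge1$, there is a single-client problem with a finite dataset, a non-negative loss, and a constant sampling probability that satisfies Assumptions 1–4 but violates (2) with $G_n^{(t)}=\mathbb E[\Gamma_n^{(t)}]$. The violation persists if one takes $G_n^{(t)}=\mathbb E_t[\Gamma_n^{(t)}]$ and then the expectation of the right-hand side.*

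*Proof.* The problem is constructed in Appendix C. □

**Remark 1.** *With one client, the IID and non-IID settings coincide, so the example applies to both theorems of [11]. The design of Clipper-Unbiased is unaffected. When clients report their observed norms $\Gamma_n^{(t)}$, its learning objective [11, Eq. (36)] is exactly $\Phi_t$.*

## 6 CONCLUSION

The convergence bound behind Clipper needs no separate mean-square analysis of client drift. The sampling cost controls the global gradient as well as the local displacements, so a round of FL satisfies a descent inequality of the same form as a step of SGD. This proves both theorems of [11], after a necessary correction of one expectation, with smaller constants and one assumption fewer.

## A PROOF OF THEOREM 1

*Proof.* We may assume $\bar\Phi<\infty$. Fix a round $t$ and drop its superscript. Let $\boldsymbol u=\boldsymbol w^{(t+1)}-\boldsymbol w$ be the server's step, and define the radius $R=(\mathbb E_t\Phi_t)^{1/2}$. By the Cauchy–Schwarz inequality and $q_n\le1$,

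$$\|\boldsymbol w_{n,j}-\boldsymbol w\|\le\eta\sqrt J\,\Gamma_n\quad(0\le j\le J),\qquad\qquad\sum_np_n\mathbb E_t\Gamma_n\le R. \tag{11}$$

Hence $R$ controls the gradient, the bias of the step, and the length of the step:

$$\|\nabla f(\boldsymbol w)\|=\Big\|\sum_np_n\mathbb E_t\boldsymbol g_{n,0}\Big\|\le R, \tag{12}$$

$$\|\mathbb E_t\boldsymbol u+\eta J\nabla f(\boldsymbol w)\|=\eta\,\Big\|\sum_np_n\sum_{j=1}^{J-1}\mathbb E_t\big[\nabla f_n(\boldsymbol w)-\nabla f_n(\boldsymbol w_{n,j})\big]\Big\|\le\beta\eta^2(J-1)\sqrt J\,R, \tag{13}$$

$$\mathbb E_t\|\boldsymbol u\|^2\le\sum_np_n\mathbb E_t\Big[\frac{a_n}{q_n^2}\,\eta^2J\,\Gamma_n^2\Big]=\eta^2JR^2. \tag{14}$$

Besides (11), line (12) uses Assumption 3 and $\|\boldsymbol g_{n,0}\|\le\Gamma_n$. Line (13) uses (4) and Assumption 3 for the equality, and Assumption 2 for the inequality. Line (14) uses convexity of $\|\cdot\|^2$ and then (4).

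Substituting these three estimates into (7) gives

$$
\begin{aligned}
\mathbb E_tf(\boldsymbol w^{(t+1)})-f(\boldsymbol w)&\le-\eta J\|\nabla f(\boldsymbol w)\|^2+\|\nabla f(\boldsymbol w)\|\,\|\mathbb E_t\boldsymbol u+\eta J\nabla f(\boldsymbol w)\|+\frac\beta2\mathbb E_t\|\boldsymbol u\|^2\\
&\le-\eta J\|\nabla f(\boldsymbol w)\|^2+c_J\,\beta\eta^2J\,\mathbb E_t\Phi_t .
\end{aligned}\tag{15}
$$

All terms are integrable, since the steps are square-integrable by (14) and $f$ grows at most quadratically. Take expectations, sum over $t$, use $f(\boldsymbol w^{(T)})\ge f^*$, and divide by $\eta TJ$. □

## B PROOF OF PROPOSITION 1

*Proof.* We keep the setting of Appendix A. Assumption 4 gives $\mathbb E_t\|\boldsymbol w_{n,j}-\boldsymbol w\|\le j\eta G_n$. The norm in (13) is therefore at most $\eta Jb$, where $b=\frac12\beta\eta(J-1)\sum_np_nG_n$. Insert this and (14) into the first line of (15), and use $2b\|\nabla f(\boldsymbol w)\|\le b^2+\|\nabla f(\boldsymbol w)\|^2$, to get

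$$\mathbb E_tf(\boldsymbol w^{(t+1)})-f(\boldsymbol w)\le-\frac{\eta J}{2}\Big(\|\nabla f(\boldsymbol w)\|^2-b^2-\beta\eta\,\mathbb E_t\Phi_t\Big).$$

Telescoping and $(\sum_np_nG_n)^2\le\sum_np_nG_n^2$ yield (10). □

## C PROOF OF PROPOSITION 2

*Proof.* Take $N=d=1$, $T=2$, and $w^{(0)}=0$, and omit the client index. For an integer $k\ge2$, put $\delta=1/k$. The dataset has $2k^2$ points, of which one equals $k$, one equals $-k$, and the rest equal $0$. Each local step uses one fresh uniform sample $z$, so

$$\mathbb Ez=0,\qquad\mathbb E|z|=\delta,\qquad\mathbb Ez^2=1,\qquad\Pr(z\ne0)=\delta^2.$$

Let the loss be $\ell(w,z)=1-\cos w+|z|+z\sin w\ge0$. Then $f(w)=1+\delta-\cos w$, and the stochastic gradient $\sin w+z\cos w$ has second moment $1$ at every $w$. Thus Assumptions 1–4 hold with $\beta=G_1=1$ and $f^*=f(w^{(0)})$. Sample the client independently of the data with probability $q=1/J^2$, and set $\eta=q\delta$. Then

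$$w^{(1)}=-a^{(0)}\delta\sum_{j=0}^{J-1}g_j^{(0)},\qquad\text{so}\qquad\mathbb E|w^{(1)}|^2\le q\delta^2J^2=\delta^2. \tag{16}$$

We first bound the left-hand side of (2) from below. If the client is sampled in round $0$ and only its last data point is non-zero, then $w^{(1)}=\pm1$. Since $\sin1>5/6$, the left-hand side is at least

$$\frac{25}{72}\,q\delta^2(1-\delta^2)^{J-1}. \tag{17}$$

On the right-hand side, the first term is zero and the second is at most $\eta^2J^2/3=q\delta^2/3$. For the third, each local step has expected length at most $\eta$, so

$$\mathbb E_t|g_j^{(t)}|\le\mathbb E_t|w_j^{(t)}|+\delta\le|w^{(t)}|+J\eta+\delta\le|w^{(t)}|+2\delta.$$

Together with $\Gamma^{(t)}\le\sum_j|g_j^{(t)}|$ and (16), this gives

$$\big(\mathbb E\Gamma^{(t)}\big)^2\le\mathbb E\big[(\mathbb E_t\Gamma^{(t)})^2\big]\le J^2\,\mathbb E\big[(|w^{(t)}|+2\delta)^2\big]\le9J^2\delta^2,\qquad t=0,1.$$

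Under either definition in the proposition, the right-hand side of (2) is therefore at most

$$\frac{24}{72}\,q\delta^2+9J^3\delta^3.$$

For fixed $J$, this is smaller than (17) once $k$ is large enough. □
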